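# Estimation rates for Markovian-regime-switching models with similar or identical independent regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian-regime-switching (MRS) model with independent regimes, a hidden Markov chain selects which of several independent AR(1) processes is seen. We ask how different these processes must be for the model to be estimable, and show that they need not differ at all. What slows estimation is symmetry under relabelling. We prove that the Kullback–Leibler divergence between two models, for $T$ observations, is comparable to $T$ times the squared distance between their polynomial invariants under relabelling. It follows that the maximum likelihood estimator is consistent, and is asymptotically normal at rate $T^{-1/2}$ exactly when no nontrivial relabelling fixes the true parameter. It also attains the minimax rate. With no separation between the AR(1) regimes, this rate is $T^{-1/4}$, $T^{-1/8}$ and $T^{-1/18}$ for two, three and four such regimes.

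*Keywords*: Markov-switching time series, maximum likelihood, singular Fisher information, minimax rate, polynomial invariants

## 1 Introduction

MRS models with independent regimes are widely used for electricity prices [14]. Each regime is a process that keeps evolving while it is unobserved. Bean, Lewis and Nguyen [3] made the exact likelihood computable by attaching to the hidden chain a counter for each AR(1) regime, and reduced the cost by truncating the counters. Their evidence that the maximum likelihood estimator (MLE) is consistent comes from simulation. They found a model with two similar AR(1) regimes harder to fit, but still obtained reasonable estimates.

What happens when the regimes become more similar still, or coincide? With dependent regimes, the transition matrix then drops out of the likelihood. With independent regimes it does not, because two copies of an AR(1) process follow different paths.

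We answer this question for Gaussian models with $k$ AR(1) regimes and any number of i.i.d. regimes. The main step is a two-sided bound on the Kullback–Leibler divergence (Theorem 10). It has three consequences.

- The Fisher information is nonsingular if and only if no nontrivial relabelling fixes the parameter. In that case the MLE is asymptotically normal, even if all the AR(1) regimes have the same law. Otherwise its rate is exactly $T^{-1/4}$ (Theorem 12).
- The likelihood ratio test for equality of the AR(1) regimes has an ordinary $\chi^2$ limit, unless the transition matrix has a symmetry (Corollary 13).
- The minimax rate is $T^{-1/(2\beta)}$ for an algebraic exponent $\beta$, and the MLE attains it. We find $\beta=1,2,4,9$ for $k=1,2,3,4$. For larger $k$ we obtain only $k(k-2)/4\le\beta\le 3k^3/2$ (Theorems 14 and 16).

The results for the MLE also hold for the truncated likelihood of [3], with memory of order $\log T$.

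Sections 1.1 and 1.2 describe the model and earlier work. Section 2 introduces the relevant distance, and Section 3 shows that the likelihood forgets the distant past. These are combined in Section 4 to bound the divergence. Section 5 treats the MLE, Section 6 the minimax rate, and Section 7 concludes.

### 1.1 Independent-regime models and their symmetries

Fix $1\le k\le M$ and let $\mathcal S=\{1,\dots,M\}$. Let $\{R_t\}$ be a stationary Markov chain on $\mathcal S$ with transition matrix $P=[p_{ij}]$ and stationary distribution $\pi$. Let $B^1,\dots,B^M$ be stationary Gaussian processes, independent of each other and of $\{R_t\}$, with

$$\mathbb E B^i_t=\mu_i,\qquad \operatorname{Cov}(B^i_s,B^i_t)=\tau_i\phi_i^{|t-s|}.$$

Regimes $1,\dots,k$ are AR(1). The others are i.i.d., so $\phi_i=0$ for $i>k$. In the notation of [3], $\alpha_i=\mu_i(1-\phi_i)$ and $\sigma_i^2=\tau_i(1-\phi_i^2)$. We observe

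$$X_t=B_t^{R_t},\qquad t=1,\dots,T.$$

Write $\theta=(P,\vartheta)$, where $\vartheta$ collects the $\mu_i$, the $\tau_i$ and $\phi_1,\dots,\phi_k$. This vector lies in the affine space $V$ defined by the row sums of $P$. The model is defined on the open convex set $U\subset V$ where $p_{ij}>0$, $\tau_i>0$ and $|\phi_i|<1$. Let $U^*\subset U$ be the subset on which

$$\phi_1,\dots,\phi_k\ne0,\qquad \mu_{k+1}<\dots<\mu_M .$$

Thus the i.i.d. regimes are labelled by their means, and nothing requires the AR(1) regimes to differ.

The symmetric group $G=S_k$ acts on $V$ by relabelling the AR(1) regimes. This permutes the coordinates of $\theta$ and preserves the law of $X$. The likelihood can be unbounded near the boundary of $U$ [3], so we take the parameter space to be a compact $G$-invariant set $\Theta\subset U^*$.

**Example 1** (Identical dependent regimes). If every regime prescribes $X_t=\alpha+\phi X_{t-1}+\sigma\varepsilon_t$, then $X$ is a single AR(1) process and carries no information about $P$.

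**Example 2** (Identical independent regimes). Let $M=k=2$ and give both regimes the parameters $(\mu,\tau,\phi)$. Then

$$\operatorname{Cov}(X_0,X_n)=\tau\phi^n\,\mathbb P(R_0=R_n),$$

which depends on $P$. Exchanging the labels fixes $\theta$ only if $p_{11}=p_{22}$.

Fix $\rho$ with $\max_{\Theta}\max_i|\phi_i|<\rho<1$. Fix also a compact, convex, $G$-invariant set $K\subset U$ that contains $\Theta$ in its interior and on which $|\phi_i|\le\rho$. We write $\|F\|_m$ for the largest absolute value on $K$ of the derivatives of $F$ of orders $0,\dots,m$. The letters $c,C$ denote positive constants independent of $T$, and $a\asymp b$ means $cb\le a\le Cb$.

### 1.2 Existing results

For dependent regimes, asymptotic normality of the MLE was proved by Douc, Moulines and Rydén [9] and extended by Kasahara and Shimotsu [15]. In their models the observation density involves boundedly many lags, and nonsingular Fisher information is an assumption. Here the relevant lag is hidden and unbounded, and we determine when the information is nonsingular.

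Abraham, Gassiat and Naulet [1] quantify how a two-state hidden Markov model becomes unlearnable as its regimes merge. They compare the divergence with an explicit distance between parameters, and we follow that plan. For finite mixtures, the gap between pointwise and minimax rates and the role of moments were established by Heinrich and Kahn [11] and Wu and Yang [18].

The closest statistical result is due to Brunel [6], for i.i.d. Gaussian mixtures over the orbit of a finite group. He identifies the kernel of the Fisher information and obtains pointwise rates $T^{-1/2}$ and $T^{-1/4}$, noting that the bounds are not uniform. Theorem 12 is the analogue for our model, and we deduce it from a uniform bound. Invariant polynomials are also known to govern orbit recovery at high noise [2].

Hordan, Derksen, Petrache and Dym [12] give quadratic lower and cubic upper bounds on the degree needed to separate weighted graphs by invariants. Our general bounds on $\beta$ use their rotation construction and, as they do, treat a matrix one row at a time. The upper bound here requires a quantitative estimate as well as separation.

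## 2 A distance between unlabelled models

For a subgroup $H$ of $G$, let $\Phi_H$ be a finite vector of generators of the algebra of $H$-invariant polynomials on $V$. Define

$$d_H(\theta,\theta')=\min_{h\in H}|\theta-h\theta'|,\qquad \Delta_H(\theta,\theta')=|\Phi_H(\theta)-\Phi_H(\theta')|.$$

We omit the subscript when $H=G$. Thus $d$ is the usual estimation error after the best relabelling. Invariants separate the orbits of a finite group, so $d_H$ and $\Delta_H$ vanish together.

Every $H$-invariant polynomial $f$ is a polynomial in $\Phi_H$. Hence, on bounded sets,

$$|f(\theta)-f(\theta')|\le C_f\,\Delta_H(\theta,\theta').\tag{1}$$

In particular, a change of generators alters $\Delta_H$ by a bounded factor. The next lemma extends (1) to smooth functions.

**Lemma 3.** *Let $m=2|H|-1$. For every smooth $H$-invariant function $F$ on $K$,*

$$|F(\theta)-F(\theta')|\le C\|F\|_m\,\Delta_H(\theta,\theta'),\qquad\theta,\theta'\in K.$$

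*The same holds for any compact, convex, $H$-invariant set with nonempty interior in place of $K$.*

*Proof.* List the points $h\theta$ and $h\theta'$, $h\in H$, as $z_0,\dots,z_m$, with repetitions. Their Kergin interpolant [17] is

$$Q(z)=\sum_{j=0}^m\int D^jF(s_0z_0+\dots+s_jz_j)[z-z_0,\dots,z-z_{j-1}]\,ds_1\cdots ds_j,$$

where the integral is over $s_0,\dots,s_j\ge0$ with sum one. It has degree at most $m$ and agrees with $F$ at every $z_j$. The formula shows that its coefficients are bounded by $C\|F\|_m$.

The average of $Q\circ h$ over $h\in H$ has these same properties and is invariant. Expand it in a fixed basis of the invariants of degree at most $m$, and apply (1). ∎

**Lemma 4.** *Let $H_0$ be the stabiliser in $H$ of a point $\theta_0\in V$. On a small ball about $\theta_0$ we have $d_H=d_{H_0}$ and $\Delta_H\asymp\Delta_{H_0}$.*

*Proof.* Elements outside $H_0$ move a small ball a fixed distance away from itself, which gives the first claim. The bound $\Delta_H\le C\Delta_{H_0}$ follows from (1).

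Conversely, let $f$ be a component of $\Phi_{H_0}$. Let $\chi$ be a smooth radial function about $\theta_0$, with small support and equal to one near $\theta_0$. Then $|H_0|^{-1}\sum_{h\in H}(\chi f)\circ h$ is smooth, $H$-invariant and equal to $f$ near $\theta_0$. Apply Lemma 3. ∎

## 3 A forgetting property of the likelihood

To apply Lemma 3 to the loglikelihood we must control many derivatives. We first prove forgetting without derivatives, using truncated counters, and then interpolate.

### 3.1 The exact and truncated likelihoods

Given a regime path $r$ on an interval $J=\{a,\dots,b\}$, call $s$ the *predecessor* of $t$ if $s$ is the last time in $J$ before $t$ with $r_s=r_t$. Put $n_t=t-s$, or $n_t=\infty$ if there is no predecessor. Let $q_i^n(\cdot\mid x)$ be the normal density with mean $\mu_i+\phi_i^n(x-\mu_i)$ and variance $\tau_i(1-\phi_i^{2n})$. Let $q_i^\infty$ be the $N(\mu_i,\tau_i)$ density. Then

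$$f_\theta(x_J)=\sum_{r\in\mathcal S^J}w_r\prod_{t\in J}q_{r_t}^{n_t}(x_t\mid x_{t-n_t}),\qquad w_r=\pi_{r_a}\prod_{t=a+1}^bp_{r_{t-1}r_t}.\tag{2}$$

The truncated density $f^D_\theta$ of [3, Remark 4.1] replaces $q^{n_t}$ by $q^\infty$ whenever $n_t\ge D$. Write $y_t=1+x_t^2$ and $Y_J=\sum_{t\in J}y_t$.

**Lemma 5.** *For each $m\ge0$, with constants independent of $J$, $D$ and $x$,*

$$\|\log f(x_J)\|_m\le CY_J^{m+1},\qquad\|\log f(x_J)-\log f^D(x_J)\|_0\le C\rho^DY_J .$$

*Proof.* Each derivative of $\phi_i^n$ is bounded on $K$, uniformly in $n$. Hence $\|\log q_i^n(x_t\mid x_s)\|_m\le C(y_s+y_t)$, and similarly $\|\log q_i^\infty(x_t)\|_m\le Cy_t$. The mean value theorem in the variable $\phi_i^n$ gives

$$\|\log q_i^n(x_t\mid x_s)-\log q_i^\infty(x_t)\|_0\le C\rho^n(y_s+y_t).\tag{3}$$

Each time is the predecessor of at most one other. So the logarithm $E_r$ of each summand in (2) satisfies $\|E_r\|_m\le CY_J$, and truncation changes it by at most $C\rho^DY_J$. This proves the second bound. It also gives $\|\log f\|_0\le CY_J$, since there are $M^{|J|}$ summands.

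A derivative of $\log\sum_re^{E_r}$ of order $j\ge1$ is a sum of boundedly many products of weighted averages over $r$. Each product involves at most $j$ factors that are derivatives of $E_r$, so it is bounded by $CY_J^j$. ∎

### 3.2 Forgetting the distant past

Define $h_n(\theta)=\log f_\theta(X_0\mid X_{-n:-1})$ for $n\ge0$. Put $\delta_0=h_0$ and $\delta_n=h_n-h_{n-1}$. All expectations in this subsection are bounded uniformly over the true parameter in $\Theta$.

**Lemma 6.** *For each $m$ there are functions $\xi_n$ of $X_{-n:-1}$ such that*

$$\|\delta_n\|_m\le y_0^{m+1}\xi_n,\qquad\mathbb E\,\xi_n^4\le Ce^{-c\sqrt n}.$$

*The first inequality holds for every value of $X_0$.*

*Proof.* Put $Y=\sum_{t=-n}^0y_t$ and $Y'=Y-y_0$, so that $Y\le y_0(1+Y')$. Lemma 5 deals with $n\le9$. For $n\ge10$ let $D=\lfloor\sqrt{n-1}\rfloor$, and form the blocks

$$J_j=\{-jD,\dots,-(j-1)D-1\},\qquad j=1,\dots,D.$$

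By Lemma 5, replacing $f$ by $f^D$ changes $\delta_n$ by at most $C\rho^DY$.

Under $f^D$, the two predictive densities in $\delta_n$ are mixtures of the same densities, indexed by the regime path on $J_1$. Their weights are the posterior distributions $\lambda$ and $\lambda'$ of that path, given $X_{-n:-1}$ and $X_{-n+1:-1}$ respectively. The logarithms of the two mixtures therefore differ by at most the Hilbert distance

$$\mathfrak h(\lambda,\lambda')=\max\log(\lambda/\lambda')-\min\log(\lambda/\lambda').$$

Each summand of $f^D$ is a product of the initial probability, the terms $p_{r_{t-1}r_t}$ and $q^\infty_{r_t}(x_t)$, and factors $\psi_{st}$ for $0<t-s<D$. Here $\psi_{st}=q_{r_t}^{t-s}(x_t\mid x_s)/q^\infty_{r_t}(x_t)$ if $s$ is the predecessor of $t$, and $\psi_{st}=1$ otherwise. This factor depends on the path only through $r_{s:t}$, so only adjacent blocks interact.

Let $A_j$ be the matrix, indexed by paths on $J_{j+1}$ and $J_j$, obtained by multiplying the factors that cross between these blocks. By (3), its entries lie in $[e^{-W_j},e^{W_j}]$ for all $\theta\in K$, where

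$$W_j=C\sum_{t=-D^2}^{-1}\rho^{|t+jD|}y_t .$$

Up to normalisation, $\lambda$ and $\lambda'$ are obtained from two positive vectors by applying the same matrices $A_{D-1},\dots,A_1$, interlaced with the same positive diagonal matrices. Diagonal matrices preserve $\mathfrak h$. The image of $A_j$ has $\mathfrak h$-diameter at most $4W_j$. By Birkhoff's theorem [4], used for hidden Markov filters in [16], $A_j$ therefore contracts $\mathfrak h$ by the factor $\tanh W_j$. Since $W_{D-1}\le CY$, we obtain

$$\|\delta_n\|_0\le CY\zeta,\qquad\zeta=\rho^D+\prod_{j=1}^{D-2}\tanh W_j.\tag{4}$$

Next, $\sum_jW_j=\sum_tc_ty_t$ with $0\le c_t\le C$ and $\sum_tc_t\le CD$. Also $y_t\le C+2\sum_i(B^i_t-\mathbb EB_t^i)^2$. The spectral densities of the $B^i$ are bounded. Hence $\sum_{i,t}c_t(B_t^i-\mathbb EB_t^i)^2$ is a weighted sum of independent $\chi_1^2$ variables, with each weight at most $C$ and total weight at most $CD$. Thus $\mathbb E\exp(c\sum_jW_j)\le e^{CD}$ for small $c$.

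It follows that, outside an event of probability at most $e^{-D}$, the average of $W_1,\dots,W_{D-2}$ is at most a constant $C_1$. By concavity of $\log\tanh$, the product in (4) is then at most $(\tanh C_1)^{D-2}$. Every fixed positive moment of $\zeta$ is therefore $O(e^{-cD})$.

Finally, we use the interpolation inequality $\|F\|_m\le C\|F\|_0^{1/2}\|F\|_{2m}^{1/2}$, valid on convex bodies [13, Appendix A]. With (4) and Lemma 5 it gives $\|\delta_n\|_m\le CY^{m+1}\zeta^{1/2}$. Take $\xi_n=C(1+Y')^{m+1}\zeta^{1/2}$. The moments of $Y'$ grow polynomially in $n$, so the Cauchy–Schwarz inequality completes the proof. ∎

Summing over $n$, we see that $h_n$ converges to a limit $h_\infty$, and that

$$\|h_n\|_m\le y_0^{m+1}\Xi_n,\qquad\mathbb E\,\Xi_n^4\le C,\qquad\sum_n\big(\mathbb E\|h_n-h_\infty\|_m^2\big)^{1/2}<\infty,\tag{5}$$

where $\Xi_n=\xi_0+\dots+\xi_n$. Let $\ell_T(\theta)=\log f_\theta(X_{1:T})$ and $Z_T=\ell_T-\mathbb E\,\ell_T$.

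**Corollary 7.** *For each $m$, $\mathbb E\|Z_T\|_m^2\le CT$.*

*Proof.* Let $\delta_{n,t}$ be $\delta_n$ shifted to time $t$, so that $\ell_T=\sum_{n=0}^{T-1}\sum_{t=n+1}^T\delta_{n,t}$.

The transition operator of the chain $(R_t,B_t^1,\dots,B_t^M)$ is a tensor product. On centred square-integrable functions, its factors have norms at most $1-\min p_{ij}$ and $|\phi_i|$. So the product also contracts centred functions, by a factor $\gamma<1$ that is uniform on $\Theta$. Functions of $X_{t-n:t}$ and $X_{t'-n:t'}$ therefore have correlation at most $\gamma^{t'-t-n}$ when $t'>t+n$.

By Lemma 6, any fixed derivative of $\sum_t\delta_{n,t}$ has variance at most $CT(n+1)e^{-c\sqrt n}$ at each point of $K$. Summing the standard deviations over $n$ shows that each derivative of $\ell_T$ has variance at most $CT$. Sobolev's inequality bounds $\|Z_T\|_m^2$ by a constant times the integral over $K$ of finitely many squared derivatives of $Z_T$. Take expectations. ∎

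## 4 A two-sided bound for the divergence

### 4.1 Characteristic functions

For $u\in\mathbb R^n$ write $\varphi_u(\theta)=\mathbb E_\theta\exp(\mathrm i\,u^\top X_{1:n})$. Given a path $r$, the observations are Gaussian, with mean $\boldsymbol\mu_r$ and covariance $\Sigma_r$, say. Thus

$$\varphi_u=\sum_{r\in\mathcal S^n}w_r(P)\,e_{r,u}(\vartheta),\qquad e_{r,u}=\exp\big(\mathrm i\,u^\top\boldsymbol\mu_r-\tfrac12u^\top\Sigma_ru\big).$$

Identifiability alone would give no rate. We must also exclude relations among the derivatives of these functions, such as the heat equation that links the mean and variance in a normal mixture. By a *point distribution* we mean a finite linear combination of evaluations of partial derivatives at points of $U^*$.

**Lemma 8.** *Let $\nu$ be a point distribution with $\nu(F\circ g)=\nu(F)$ for all smooth $F$ and all $g\in G$. If $\nu(\varphi_u)=0$ for every $n$ and every $u\in\mathbb R^n$, then $\nu=0$.*

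*Proof.* Write $\nu=\sum_\vartheta\nu_\vartheta$, grouping the support points by their regime parameters. Fix one value $\vartheta_0$ and put $\nu_0=\nu_{\vartheta_0}$. We show that $\nu_0=0$.

*Step 1: isolating a path.* Each $\nu_\vartheta(w_re_{r,u})$ is a polynomial in $u$ multiplied by $e_{r,u}(\vartheta)$. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. So the terms of $\nu(\varphi_u)$ that share a given mean and covariance sum to zero.

Call $r$ *complete* if each regime occurs in it at two consecutive times. Suppose that $r$ is complete and that $(r',\vartheta')$ gives the same mean and covariance as $(r,\vartheta_0)$. Two distinct times have nonzero covariance exactly when they belong to the same AR(1) regime. Hence $r$ and $r'$ have the same $k$ classes of AR(1) times. At the remaining times all $M-k$ i.i.d. means appear, and their order determines the labels. So $r'=gr$ for a unique $g\in G$. The means, variances and lag-one covariances then give $\vartheta'=g\vartheta_0$.

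By invariance of $\nu$, the $k!$ pairs $(gr,g\vartheta_0)$ contribute equal terms. Therefore

$$\nu_0(w_re_{r,u})=0\quad\text{for all complete }r\text{ and all }u.\tag{6}$$

*Step 2: the transition matrix.* Let $r$ and $u$ be arbitrary. Extend $r$ to a complete path $\tilde r$ ending in state 1, and append any number of loops $1\to j\to1$ and $1\to i\to j\to1$. Padding $u$ with zeros leaves $e_{r,u}$ unchanged. By (6), $\nu_0(Q\,w_{\tilde r}\,e_{r,u})=0$ for every polynomial $Q$ in the loop weights

$$a_j=p_{1j}p_{j1},\qquad a_{ij}=p_{1i}p_{ij}p_{j1}.$$

The positive matrix $[a_{ij}/a_j]$ has right Perron vector $v_j=p_{1j}$, and $p_{ij}=a_{ij}v_j/(a_jv_i)$. A normalised Perron vector depends smoothly on the matrix, so $P$ is a smooth function of the loop weights. Given any smooth $F(P)$, we can therefore choose $Q$ to match $F/w_{\tilde r}$ to any prescribed order at the finitely many support points. Hence

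$$\nu_0\big(F(P)\,e_{r,u}\big)=0\quad\text{for all }F,\ r,\ u.\tag{7}$$

*Step 3: the regime parameters.* Join paths $r^1,\dots,r^l$, carrying vectors $u^1,\dots,u^l$, by stretches of length $N$ on which $u$ vanishes. As $N\to\infty$, the covariances between different pieces tend to zero together with all their derivatives. So (7) yields

$$\nu_0\Big(F(P)\prod_{j=1}^le_{r^j,u^j}\Big)=0.$$

Take each $r^j$ of the form $(i,i)$, and differentiate in the $u^j$ at zero. This shows that $\nu_0$ annihilates every polynomial in $P$ and the functions $\mu_i$, $\mu_i^2+\tau_i$ and, for $i\le k$, $\mu_i^2+\tau_i\phi_i$. Together these form a smooth coordinate system on $U$, so $\nu_0=0$. ∎

The next argument takes a limit of normalised differences, a device familiar from mixture models [11].

**Lemma 9.** *There are an integer $n$ and a finite set $\mathcal U\subset\mathbb R^n$ such that*

$$\Delta(\theta,\theta')\le C\max_{u\in\mathcal U}|\varphi_u(\theta)-\varphi_u(\theta')|,\qquad\theta,\theta'\in\Theta.$$

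*Proof.* Enumerate the rational vectors of all lengths as $u_1,u_2,\dots$. Finitely many can be padded with zeros to a common length. So, if the claim fails, there are $\theta_l,\theta_l'\in\Theta$ with

$$\Delta(\theta_l,\theta_l')>l\max_{j\le l}|\varphi_{u_j}(\theta_l)-\varphi_{u_j}(\theta_l')|.$$

Let $\bar F$ denote the average of $F\circ g$ over $G$, and put

$$\nu_l(F)=\frac{\bar F(\theta_l)-\bar F(\theta'_l)}{\Delta(\theta_l,\theta'_l)}.$$

Lemma 3 gives $|\nu_l(F)|\le C\|F\|_m$. Along a subsequence, $\theta_l\to\theta$, $\theta_l'\to\theta'$ and, by separability, $\nu_l(F)\to\nu(F)$ for every smooth $F$.

The limit $\nu$ is an invariant distribution supported on the finite set $G\theta\cup G\theta'$, so it is a point distribution. It annihilates $\varphi_u$ for rational $u$, and hence for all $u$ by continuity. Lemma 8 gives $\nu=0$. But $|\nu_l(\Phi)|=1$ for every $l$, a contradiction. ∎

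### 4.2 The divergence

Let $\mathrm{KL}_T(\theta,\theta')=\mathbb E_\theta[\ell_T(\theta)-\ell_T(\theta')]$. From now on $m=2\cdot k!-1$.

**Theorem 10.** *There are $c,C,T_0$ such that, for all $\theta,\theta'\in\Theta$ and $T\ge T_0$,*

$$c\,T\,\Delta(\theta,\theta')^2\le\mathrm{KL}_T(\theta,\theta')\le C\,T\,\Delta(\theta,\theta')^2 .$$

*Proof.* For the upper bound, put $L_n=h_n(\theta)-h_n(\theta')$, so that $\mathrm{KL}_T=\sum_{n=0}^{T-1}\mathbb E_\theta L_n$. Since $\mathbb E_\theta e^{-L_n}=1$,

$$\mathbb E_\theta L_n=\mathbb E_\theta[L_n+e^{-L_n}-1]\le\tfrac12\mathbb E_\theta\big[L_n^2(1+e^{-L_n})\big].$$

The function $h_n$ is $G$-invariant, so Lemma 3 and (5) give $|L_n|\le Cy_0^{m+1}\Xi_n\,\Delta(\theta,\theta')$.

The factor $e^{-L_n}$ replaces the conditional law of $X_0$ under $\theta$ by its conditional law under $\theta'$. Both laws are mixtures of normals with bounded variances and with means bounded by $C+C\sum_{s=1}^n\rho^s|X_{-s}|$. This last quantity has bounded moments of all orders. The Cauchy–Schwarz inequality now gives $\mathbb E_\theta L_n\le C\Delta(\theta,\theta')^2$.

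For the lower bound, use Lemma 9 to choose $u\in\mathcal U$ and $F(x)=\cos(u^\top x)$ or $\sin(u^\top x)$ such that

$$|\mathbb E_\theta F(X_{1:n})-\mathbb E_{\theta'}F(X_{1:n})|\ge c\,\Delta(\theta,\theta').$$

Put $S=\sum_{t=0}^{T-n}F(X_{t+1:t+n})$. This is a $C\sqrt T$-Lipschitz function of $X_{1:T}$. Given the regime path, $X_{1:T}$ is Gaussian and its covariance has bounded operator norm. Gaussian concentration therefore applies to $S-\mathbb E_{\theta'}[S\mid R]$.

The variable $\mathbb E_{\theta'}[S\mid R]$ is a sum of bounded functions of $n$ consecutive regimes. The $p_{ij}$ are bounded below, so its Doob martingale has bounded increments and Azuma's inequality applies. Together these bounds give

$$\log\mathbb E_{\theta'}e^{s(S-\mathbb E_{\theta'}S)}\le Cs^2T,\qquad s\in\mathbb R.$$

By the variational formula for the divergence,

$$\mathrm{KL}_T(\theta,\theta')\ge s(\mathbb E_\theta S-\mathbb E_{\theta'}S)-Cs^2T .$$

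Maximising over $s$ proves the claim for $T\ge2n$. ∎

## 5 Maximum likelihood estimation

Let $\hat\theta_T$ be a measurable maximiser over $\Theta$, either of $\ell_T$ or of the truncated loglikelihood with memory $D=D_T$ satisfying $T\rho^{D_T}\to0$. In both cases Lemma 5 gives

$$\ell_T(\hat\theta_T)\ge\max_\Theta\ell_T-\eta_T,\qquad\eta_T\ge0,\qquad\sup_{\theta\in\Theta}\mathbb E_\theta\eta_T\to0.\tag{8}$$

### 5.1 A uniform bound

**Theorem 11.** *We have $\sup_{\theta\in\Theta}\mathbb E_\theta\,\Delta(\hat\theta_T,\theta)^2\le C/T$. In particular, $\hat\theta_T$ is consistent up to relabelling, uniformly on $\Theta$.*

*Proof.* We may assume $T\ge T_0$. Write $\Delta=\Delta(\hat\theta_T,\theta)$. Apply Theorem 10, and apply Lemma 3 to the invariant function $Z_T$, to obtain

$$-\eta_T\le\ell_T(\hat\theta_T)-\ell_T(\theta)=-\mathrm{KL}_T(\theta,\hat\theta_T)+Z_T(\hat\theta_T)-Z_T(\theta)\le-cT\Delta^2+C\|Z_T\|_m\Delta .$$

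Hence $T\Delta^2\le C(\|Z_T\|_m^2/T+\eta_T)$, and Corollary 7 gives the bound. By compactness, $d$ is uniformly small when $\Delta$ is small. ∎

### 5.2 Behaviour at a fixed parameter

Let the true parameter $\theta_0$ be interior to $\Theta$, and let $H$ be its stabiliser in $G$. Let $\Pi$ be the orthogonal projection of the tangent space of $V$ onto the directions fixed by $H$. The Fisher information per observation is

$$\mathcal I=\mathbb E_{\theta_0}\big[\nabla h_\infty(\theta_0)\nabla h_\infty(\theta_0)^\top\big].$$

**Theorem 12.** *Relabel $\hat\theta_T$ to be as close as possible to $\theta_0$.*

*(i) The kernel of $\mathcal I$ is the kernel of $\Pi$. Thus $\mathcal I$ is nonsingular if and only if $H$ is trivial.*

*(ii) If $H$ is trivial, then $\sqrt T(\hat\theta_T-\theta_0)\to N(0,\mathcal I^{-1})$ in distribution.*

*(iii) If $H$ is nontrivial, then $\Pi(\hat\theta_T-\theta_0)=O_{\mathbb P}(T^{-1/2})$. The whole error $\hat\theta_T-\theta_0$ is $O_{\mathbb P}(T^{-1/4})$ and is not $o_{\mathbb P}(T^{-1/4})$.*

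*Proof.* Choose generators of the $H$-invariants that are homogeneous in $v=\theta-\theta_0$. Those of degree one span the coordinates of $\Pi v$, and the others are $O(|v|^2)$. Moreover, $|v|^2$ is itself invariant. By (1) and Lemma 4, for small $v$,

$$\Delta(\theta_0,\theta_0+v)\asymp|\Pi v|+|v|^2.\tag{9}$$

At $\theta_0$, the score $\nabla h_n$ has conditional mean zero given $X_{-n:-1}$, and its covariance is $-\mathbb E\nabla^2h_n$. By (5), both identities pass to $h_\infty$. Also $\mathrm{KL}_T(\theta_0,\theta)/T$ converges to $\mathbb E[h_\infty(\theta_0)-h_\infty(\theta)]$, a smooth function with zero gradient and Hessian $\mathcal I$ at $\theta_0$. Theorem 10 and (9) now give $v^\top\mathcal Iv\asymp|\Pi v|^2$. As $G$ acts faithfully, this proves (i).

By (5), $\ell_T$ differs from the sum of the $T$ time shifts of $h_\infty$ by $O_{\mathbb P}(1)$ in $\|\cdot\|_3$. The shifted scores are stationary, ergodic, square-integrable martingale differences. Taylor's formula, the ergodic theorem and the martingale central limit theorem give

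$$\ell_T(\theta_0+v/\sqrt T)-\ell_T(\theta_0)=v^\top S_T-\tfrac12v^\top\mathcal Iv+o_{\mathbb P}(1),\qquad S_T\to N(0,\mathcal I),\tag{10}$$

uniformly for bounded $v$. If $H$ is trivial, then $\sqrt T(\hat\theta_T-\theta_0)$ is tight, by (9) and Theorem 11. By (8) and (10) it equals $\mathcal I^{-1}S_T+o_{\mathbb P}(1)$, which proves (ii).

The upper bounds in (iii) also follow from (9) and Theorem 11. For the last claim, take a unit vector $v$ with $\Pi v=0$ and a constant $a>0$. Put

$$\theta_T=\theta_0+aT^{-1/4}v,\qquad E_T=\{d(\hat\theta_T,\theta_0)\ge aT^{-1/4}/2\}.$$

Outside $E_T$, the values of $|\theta-\theta_0|^2$ at $\hat\theta_T$ and $\theta_T$ differ by at least $\tfrac34a^2T^{-1/2}$. For large $T$, (1) and Lemma 4 then give $\Delta(\hat\theta_T,\theta_T)\ge ca^2T^{-1/2}$. By Theorem 11, we can fix $a$ so large that $\mathbb P_{\theta_T}(E_T)\ge1/2$ for all large $T$. The data-processing inequality, Theorem 10 and (9) yield

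$$\tfrac12\log\frac1{\mathbb P_{\theta_0}(E_T)}-\log2\le\mathrm{KL}_T(\theta_T,\theta_0)\le Ca^4 .$$

So $\mathbb P_{\theta_0}(E_T)$ stays bounded away from zero. ∎

For hidden Markov models, the likelihood ratio statistic for equality of the regimes is non-standard and can diverge [10]. With independent regimes the classical limit holds.

**Corollary 13.** *Let $k\ge2$, and let $\Theta_0\subset\Theta$ be the set where all AR(1) regimes have the same parameters. Suppose that $\theta_0\in\Theta_0$ is interior to $\Theta$ and that no nontrivial element of $G$ preserves its transition matrix. Then*

$$2\Big(\max_\Theta\ell_T-\max_{\Theta_0}\ell_T\Big)\to\chi^2_{3(k-1)}\quad\text{in distribution.}$$

*Proof.* Theorem 11 applies to both $\Theta$ and $\Theta_0$. By (9), both maximisers lie within $O_{\mathbb P}(T^{-1/2})$ of $\theta_0$ after relabelling. Near $\theta_0$, the set $\Theta_0$ is an affine subspace of codimension $3(k-1)$. Maximise (10) with and without this constraint. ∎

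In Example 2, the condition is simply $p_{11}\ne p_{22}$.

## 6 The minimax rate

### 6.1 Reduction to an algebraic exponent

Place the origin of $V$ at a point $\theta_*\in U^*$ fixed by $G$. For instance, take identical AR(1) regimes and $p_{ij}=1/M$. Choose all generators to be homogeneous. For a closed ball $\mathcal B$ about $\theta_*$, put

$$\omega(\varepsilon)=\max\{d(\theta,\theta'):\theta,\theta'\in\mathcal B,\ \Delta(\theta,\theta')\le\varepsilon\}.$$

This function is positive and semialgebraic, and tends to zero with $\varepsilon$. By its Puiseux expansion [5], there is a rational number $\beta=\beta(k,M)$ with

$$\omega(\varepsilon)\asymp\varepsilon^{1/\beta}\quad\text{as }\varepsilon\to0.$$

A fixed dilation changes $d$ and $\Delta$ by bounded factors. Hence $\beta$ is the least exponent for which $d^\beta\le C\Delta$ on bounded sets, and it does not depend on $\mathcal B$ or $\theta_*$. Since $\Delta\le Cd$, we have $\beta\ge1$.

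**Theorem 14.** *Suppose that $\Theta$ contains a ball about a point fixed by $G$. Then*

$$\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\,d(\tilde\theta,\theta)\ \asymp\ \sup_{\theta\in\Theta}\mathbb E_\theta\,d(\hat\theta_T,\theta)\ \asymp\ T^{-1/(2\beta)},$$

*where the infimum is over all estimators based on $X_{1:T}$.*

*Proof.* The upper bound for $\hat\theta_T$ follows from $d\le C\Delta^{1/\beta}$, Jensen's inequality and Theorem 11.

For the lower bound we use Le Cam's two-point argument. Choose $\theta,\theta'$ in the ball attaining $\omega(c_0T^{-1/2})$. For small $c_0$, Theorem 10 gives $\mathrm{KL}_T(\theta,\theta')\le1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. The risks of any estimator at $\theta$ and $\theta'$ therefore sum to at least $d(\theta,\theta')/2\ge cT^{-1/(2\beta)}$. ∎

### 6.2 Computing the exponent

**Lemma 15.** *Suppose that, for every subgroup $H$ of $G$, the $H$-invariants on $V$ are generated in degrees at most $b$. Then $\beta\le b$.*

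*Proof.* We prove that $d_H^b\le C\Delta_H$ on bounded sets, by induction on $|H|$. The trivial group is immediate.

Split $V$ into the subspace fixed by $H$ and its orthogonal complement $V'$. The coordinates of the first component are invariants, and so is $\Phi_H$ evaluated at the second. By (1), it suffices to treat $\theta,\theta'\in V'$.

Put $s=\max(|\theta|,|\theta'|)$, which is bounded and may be assumed positive. Homogeneity gives

$$\Delta_H(\theta,\theta')\ge cs^b\Delta_H(\theta/s,\theta'/s),\qquad d_H(\theta,\theta')^b=s^bd_H(\theta/s,\theta'/s)^b .$$

So we may assume $s=1$. By compactness, it suffices to prove the bound near each such pair.

If the two points lie in different orbits, then $\Delta_H$ is bounded below nearby. Otherwise, after applying an element of $H$ to one of them, they are the same nonzero point of $V'$. Its stabiliser is a proper subgroup of $H$. Lemma 4 and the induction hypothesis give the bound. ∎

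**Theorem 16.** *For every $M\ge k$, the exponent and the minimax rate of Theorem 14 are as follows.*

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\beta$ | 1 | 2 | 4 | 9 |
| Rate | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/8}$ | $T^{-1/18}$ |

*For $k\ge5$ we have $k(k-2)/4\le\beta\le3k^3/2$.*

*Proof.* *Upper bounds for $k\le4$.* By Noether's bound [8], the invariants of a finite group $H$ are generated in degrees at most $|H|$. In every representation of $S_3$, $A_4$ and $S_4$, degrees $4$, $6$ and $9$ respectively suffice [7, Section 2]. The proper subgroups of $S_3$ have order at most 3. The proper subgroups of $S_4$ other than $A_4$ have order at most 8. Apply Lemma 15.

*Upper bound for $k\ge5$.* Invariants on $V$ are restrictions of invariants in the ambient coordinates, so we work with those coordinates. Let $\mathfrak a$ be the ideal generated by the homogeneous $G$-invariants of positive degree.

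Let $f_1,\dots,f_k$ be forms of positive degree fixed by the stabiliser $G_i$ of the label $i$. Write $f_j^{(l)}$ for the image of $f_j$ under any permutation taking $i$ to $l$. For every $g\in G$,

$$\prod_{j=1}^k\big(f_j-f_j^{(g(j))}\big)=0,$$

because $g(j)=i$ for some $j$. Expanding and summing over $g$ shows that $f_1\cdots f_k\in\mathfrak a$. This is Benson's argument [8, Section 3.8].

Assign to label $i$ the $k-1$ coordinates $p_{ij}$ with $j\le k$ and $j\ne i$. Assign to it also every coordinate whose only AR(1) label is $i$; these are fixed by $G_i$. Unassigned coordinates are $G$-invariant and lie in $\mathfrak a$.

Polynomials in $k-1$ variables are spanned, over the symmetric polynomials, by monomials of degree at most $\binom{k-1}2$. The elementary symmetric polynomials have degree at most $k-1$. Consider a monomial in the coordinates assigned to $i$, of degree greater than

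$$e=\binom{k-1}2+(k-1)^2 .$$

It is a sum of terms that each contain at least $k$ nonconstant $G_i$-invariant factors, so it lies in $\mathfrak a$. Hence all forms of degree $b=ke+1\le3k^3/2$ lie in $\mathfrak a$.

Any form of degree greater than $b$ can therefore be written as $\sum_ja_jF_j$, where the $F_j$ are $G$-invariant forms of degrees between $1$ and $b$. If the form is $H$-invariant, averaging the $a_j$ over $H$ expresses it through $H$-invariants of lower degree. Lemma 15 applies.

*Lower bounds.* Suppose that $v,v'\in V$ lie in different orbits, but all invariants of degree less than $b$ agree at them. Then $d(sv,sv')\asymp s$ and $\Delta(sv,sv')=O(s^b)$ as $s\downarrow0$, so $\beta\ge b$. We give such a pair in each case. Coordinates are measured from $\theta_*$, and those not mentioned are zero.

For $k=2$, take $v=0$ and let $v'$ have means $(1,-1)$. Linear invariants vanish at both points, so $\beta\ge2$.

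For $k=3$, let $Z$ have entries $+1$ along the cycle $1\to2\to3\to1$ and $-1$ along its reverse. A permutation multiplies $Z$ by its sign. Restrict an invariant to the points with transition component $zZ$ and means $(\mu_1,\mu_2,\mu_3)$. The coefficient of each odd power of $z$ is alternating in the means, and so is divisible by $\prod_{i<j}(\mu_i-\mu_j)$. Invariants of degree less than 4 therefore agree at $z=1$ and $z=-1$. For distinct means these points lie in different orbits, so $\beta\ge4$.

For $k=4$, take the transition component in the space $\mathcal A$ of antisymmetric $4\times4$ matrices with zero row sums. This is the exterior square of the three-dimensional representation of $S_4$ as the symmetries of a tetrahedron. So $G$ acts on $\mathcal A$ as the rotation group of a cube.

The full symmetry group of the cube is $G\times\{\pm1\}$. It contains nine reflections, each the negative of a rotation. A homogeneous $G$-invariant of odd degree changes sign under these reflections, so it vanishes on all nine mirror planes. Unless it vanishes on $\mathcal A$, its degree is at least 9. Hence invariants of degree less than 9 agree at $A$ and $-A$.

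The product of the nine linear forms defining the mirrors transforms by the determinant, so it is $G$-invariant. If $A$ lies on no mirror, this product takes opposite nonzero values at $A$ and $-A$. These points then lie in different orbits, so $\beta\ge9$.

For $k\ge5$ we adapt the construction in [12]. Put $n=\lfloor(k-1)/2\rfloor$, and let $Z_\psi$ have entries

$$\cos\Big(\frac{2\pi i}n+\frac{2\pi j}{n+1}+\psi\Big),\qquad1\le i\le n<j\le2n+1,$$

and zeros elsewhere. Its rows sum to zero. Cycling the two blocks of labels shifts $\psi$ by an angle of order $n(n+1)$. An invariant of smaller degree, evaluated at $Z_\psi$, is a trigonometric polynomial of degree less than $n(n+1)$ with period $2\pi/(n(n+1))$. It is therefore constant. There are infinitely many matrices $Z_\psi$ and orbits are finite, so $\beta\ge n(n+1)\ge k(k-2)/4$. ∎

The extremal pair for four regimes has a direct interpretation.

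**Example 17** (The direction of time). Take $M=k=4$ with identical regimes. Fix $A\in\mathcal A$ on no mirror, and let

$$P_\pm=\tfrac14\mathbf 1\mathbf 1^\top\pm sA.$$

Both matrices are doubly stochastic, $P_-=P_+^\top$, and stationary Gaussian AR(1) processes are reversible. So the two observed processes are time reversals of each other. The proof above gives $\Delta\asymp s^9$ as $s\downarrow0$. By Theorems 10 and 11, order $s^{-18}$ observations are necessary and sufficient to decide whether the series is being read forwards or backwards. If the regime labels were observed, order $s^{-2}$ would suffice.

## 7 Conclusions

Independent AR(1) regimes can be estimated without any separation between their parameters. The data determine the invariant polynomials of the parameter at rate $T^{-1/2}$, uniformly, and any further loss comes from recovering the parameter from those invariants. At an interior parameter with no symmetry, the usual standard errors and likelihood ratio tests are asymptotically valid, even for identical regimes. Near a symmetric parameter estimation is slower, and the MLE still attains the best possible worst-case rate.

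Our results concern the global maximiser of the exact or truncated likelihood, and do not guarantee that the EM algorithm finds it. We have also assumed Gaussian i.i.d. regimes, so the shifted log-normal and Gamma spikes used in [3] are not covered. For $k\ge5$, the exact value of $\beta$ and its order of growth remain open.
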